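\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{{\rm poly}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\tg}{{\rm tag}}
\newcommand{\tv}{d_{\rm TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Lossless Gaussian boson samplers are hard to learn,\\ even improperly, assuming learning with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of learning the output distribution of a photonic processor from its photocounts. Assuming that learning with errors is hard for polynomial-size quantum circuits, we prove that no efficient classical or quantum learner solves this task for Gaussian boson samplers, even if it may output an arbitrary quantum circuit as its hypothesis. The hard devices consist of identical squeezers, a lossless interferometer and a detector on every output, so that the measured state is pure. Their interferometers are specially constructed, and their squeezing parameter is $O(\log n)$ for $n$ modes. The expected total-variation error of every efficient learner tends to one, although a single sample determines the unknown settings. Under the same assumption, there are two samplers that differ by one phase shifter and have almost disjoint output distributions, but that no efficient test can tell apart from their samples. The results persist with click detectors and with any constant rate of uniform loss.
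\end{abstract}

\tableofcontents

\section{Introduction}

Photonic demonstrations of quantum computational advantage~\cite{Zhong,Madsen} are based on Gaussian boson sampling (GBS)~\cite{Hamilton}: squeezed light passes through an interferometer, and the photons in each output are counted. The same architecture has been proposed as a trainable generative model~\cite{Banchi}. To calibrate, validate or train such a device from its outputs, one has to pass from a list of photocount patterns to a model that reproduces their distribution.

The statistical side of this problem is well behaved. Rosati~\cite{Rosati} developed a learning theory for continuous-variable (CV) circuits and bounded the pseudo-dimension of $n$-mode Gaussian states by $O(n^2\log n)$ for Gaussian measurements, and by $O(n^2\log(nK))$ for photodetection with cutoff $K$. In terms of samples, the two kinds of detector thus look almost the same. That work left explicit learning algorithms as an open problem. For Gaussian measurements chosen by the learner, polynomial-time tomography is now available~\cite{Mele}. For photocounts there are variational methods~\cite{Banchi,GBSlearn}, but we know of no guarantee that covers all devices. Can every Gaussian boson sampler be learned from its own samples in polynomial time?

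The question has been studied for other architectures, in the distribution-learning model of Kearns et al.~\cite{Kearns}. General qubit circuits are hard to learn because they can compute pseudorandom functions~\cite{Kearns,Hinsche}. Following a question of Aaronson and Grewal~\cite{AG}, Nietner~\cite{Nietner} showed that learning the probabilities of free-fermion distributions is as hard as learning parities with noise; that result does not exclude learning a circuit that samples them. Certification of a sampler against arbitrary alternatives can need exponentially many samples~\cite{Hangleiter}, but this obstruction disappears once the device is promised to be Gaussian. On the classical side, quadratic transformations of Gaussian vectors are learnable in a smoothed setting~\cite{CLLZ}, while statistical-query lower bounds are known for ReLU transformations~\cite{CLL}.

These arguments do not carry over to GBS. A sampler has no logic gates and no feed-forward with which to compute a cryptographic function. Moreover, a lossless sampler discards nothing. All internal configurations that are compatible with an outcome interfere, and the interference can disclose what a classical encoding was meant to hide.

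In this article we answer the question in the negative, assuming the quantum hardness of learning with errors (LWE). The result holds for lossless samplers with identical squeezers, and for quantum learners that may output any sampling circuit. The learner may even know the whole device except for some phase shifters, each set to $0$ or $\pi$. Asymptotically, it does no better than by ignoring its samples and guessing. Our interferometers are not Haar-random, and the squeezing parameter is $O(\log n)$, or $O(\log\log n)$ under a subexponential assumption.

The hard device is a ring of stations. Each station publishes, in its photocounts, an encryption of the relative sign of two light fields, and the product of these signs is the phase around the ring. To deal with interference we put it to use. If the public keys are replaced by indistinguishable keys that erase the message, the interference makes each station partially measure the photon-number parity on its links. This parity is complementary to the phase, which therefore becomes statistically invisible.

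Several ingredients are borrowed. We use randomized encodings~\cite{FKN,IK,AIK}, the amplification networks of Moore--Shannon and Valiant~\cite{MS,Valiant}, and the fourth moments of random two-body phases~\cite{Nakata,BMS}. Several keys per position prevent forgery, as in Dolev, Dwork and Naor~\cite{DDN}. Changing a measurement basis by an indistinguishable change of key is an idea of Mahadev~\cite{Mahadev}. The role of long cycles has an analogue in learning determinantal processes~\cite{Urschel}.

In Sec.~\ref{sec:setting} we define the problem and state our results. In Sec.~\ref{sec:methods} we prove them: we show that quadratic forms of Gaussian variables can evaluate formulas privately (\ref{sec:quadratic}), turn them into photocounts (\ref{sec:optics}), assemble the lossless sampler (\ref{sec:device}), analyse its interference (\ref{sec:parity}) and give the reduction (\ref{sec:reduction}). Secs.~\ref{sec:discussion} and~\ref{sec:conclusions} discuss the scope of the results and open problems.

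\section{Problem setting and results summary}\label{sec:setting}

\subsection{Learning a sampler from measurement outcomes}

Let $\lambda$ be a size parameter. \emph{Efficient} means computable by a non-uniform family of quantum circuits of size $\poly(\lambda)$, and \emph{negligible} means $\lambda^{-\omega(1)}$. We write $\tv$ for the total-variation distance.

\begin{definition}(Learner)
A learner receives independent samples from a distribution $P$ and outputs the description of a classical or quantum circuit. The output distribution $H$ of this circuit is its hypothesis, and $\tv(H,P)$ is its error.
\end{definition}

An efficient learner uses polynomially many samples and outputs a circuit of polynomial size. It is \emph{improper}: the circuit need not describe an optical device.

\subsection{Gaussian boson samplers}

A Gaussian boson sampler on $n$ modes has squeezed vacua, all with the same squeezing parameter $r$, in some of its inputs, and the vacuum in the others. It applies a passive linear unitary and counts the photons in every output. With \emph{transmissivity} $\eta$, each photon is detected independently with probability $\eta$; the lossless case is $\eta=1$. \emph{Click detectors} report only which counts are nonzero.

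We use the following standard facts. A squeezed vacuum has even photon number. Counting a multimode coherent state $\ket{\alpha}$ gives independent Poisson variables $\Poi(|\alpha_j|^2)$. Splitting a mode against vacuum inputs distributes its photons multinomially. Finally, if $n$ and the mean photon number are $\poly(\lambda)$, an efficient circuit samples the device with error $2^{-\lambda}$: one truncates the photon number and decomposes the interferometer into two-mode gates, as in~\cite{AA}. Real parameters are stored with $\poly(\lambda)$ bits. We ignore the resulting exponentially small errors.

\subsection{The hardness assumption}

We need a lossy encryption scheme~\cite{BHY}. To avoid confusion with optical loss, we call its lossy keys \emph{blank}.

\begin{assumption}\label{ass}
There is a classical polynomial-time public-key encryption scheme for one-bit messages, and an efficiently samplable distribution of blank public keys, such that:
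\begin{enumerate}
\item[(a)] with a genuine key pair, decryption fails with negligible probability;
\item[(b)] with a blank key, the encryptions of the two messages have negligible expected total-variation distance;
\item[(c)] efficient circuits have negligible advantage in distinguishing genuine from blank public keys;
\item[(d)] each ciphertext bit is computed from the public key, the message and the random coins by a Boolean formula of polynomial size.
\end{enumerate}
\end{assumption}

Regev's scheme~\cite[Sec.~5]{Regev} has these properties if decisional LWE, with its polynomial modulus, is hard for efficient circuits. Its blank keys are uniformly random matrices. Its ciphertexts are subset sums modulo a number of polynomial size, which gives (d).

\subsection{Results summary}

We consider samplers with $J$ distinguished phase shifters inside the interferometer. A setting $s\in\{\pm1\}^J$ puts shifter $j$ at $0$ if $s_j=1$ and at $\pi$ otherwise. We denote the output distribution by $P_s$. The \emph{description} of the sampler specifies everything except $s$.

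\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Fix constants $c>0$ and $\eta\in(0,1]$, choose number-resolving or click detectors, and let $1\le J\le\lambda$. There is an efficiently samplable distribution over Gaussian boson samplers, with $n=\poly(\lambda)$ modes, mean total photon number at most $n^c$ and $J$ phase shifters, that has the following properties. Probabilities and expectations include the choice of the sampler.
\begin{enumerate}
\item[(i)] Using a secret key generated with the sampler, one can efficiently recover $s$ from a single sample of $P_s$, with probability $1-o(1)$.
\item[(ii)] For uniformly random $s$, every efficient learner that is given the description and samples from $P_s$ has
\begin{equation}\label{eq:main}
\E\,\tv(H,P_s)\ge 1-2^{-J}-o(1).
\end{equation}
\item[(iii)] For any two settings $s,s'$, every efficient test that is given the description and polynomially many samples has negligible advantage in distinguishing $P_s$ from $P_{s'}$.
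\end{enumerate}
\end{theorem}

The bound \eqref{eq:main} is tight, since guessing $s$ gives expected error at most $1-2^{-J}$. For $J=\lambda$ the error tends to one. For $J=1$, parts (i) and (iii) give two almost disjoint distributions that cannot be told apart efficiently. Table~\ref{tab} compares photodetection with Gaussian detection.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Data given to the learner & Sufficient samples & Efficient learner\\
\hline
Gaussian measurement outcomes~\cite{Mele} & $\poly(n)$ & yes\\
Photocounts or clicks & $1$ & no, under Assumption~\ref{ass}\\
\hline
\end{tabular}
\caption{Learning $P_s$ for the samplers of Theorem~\ref{thm:main}, given their description.}\label{tab}
\end{table}

A stronger assumption allows much weaker light.

\begin{corollary}\label{cor}
Suppose in addition that, for some $a\in(0,1)$, quantum circuits of size $2^{\lambda^a}$ have advantage at most $2^{-\lambda^a}$ in Assumption~\ref{ass}(c). Then \eqref{eq:main} holds against all learners of size $\poly(n)$ for a family of $n$-mode samplers with mean photon number $(\log n)^{O(1)}$ and $r=O(\log\log n)$.
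\end{corollary}

\section{Computational complexity of learning Gaussian boson samplers}\label{sec:methods}

\subsection{Classical tools}

Unless stated otherwise, Gaussian variables are real, standard and independent. For a vector $x$, we write $|x|$ for the vector of absolute values and $\|x\|$ for its norm. Bits take values in $\{\pm1\}$.

\begin{lemma}(Randomized encodings)\label{lem:RE}
\begin{enumerate}
\item[(a)] \cite{FKN,IK} For every $f:\{\pm1\}^4\to\{\pm1\}$ there are a constant $D$ and integers $\ell_{i,\pm}(j)$, for $i\le4$ and $j\le D$, with the following property. For uniform $j$, the tuple $(\ell_{i,b_i}(j))_{i\le4}$ determines $f(b)$, and its law depends only on $f(b)$.
\item[(b)] \cite{AIK} From formulas for a function $F$ one can construct, in polynomial time, a function $\hat F(b,\omega)$ in which each output bit depends on at most four input bits. For uniform $\omega$, the law of $\hat F(b,\omega)$ depends only on $F(b)$, and $F(b)$ can be computed from $\hat F(b,\omega)$ in polynomial time.
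\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $X_1,\dots,X_M$ be independent copies of a fixed symmetric variable with variance one and finite fourth moment. Then $h=M^{-1/2}\sum_lX_l$ can be coupled with a Gaussian $h^*$, independent of $(|X_l|)_l$, so that $\E|h-h^*|=O(M^{-1/4})$.
\end{lemma}
\begin{proof}
Condition on $a_l=|X_l|/\sqrt M$. The signs remain independent and uniform. By the mean central limit theorem~\cite{Goldstein}, the Wasserstein distance of $h$ from $N(0,\|a\|^2)$ is at most $\sum_la_l^3/\|a\|^2\le\max_la_l$. Finally, $\E\max_la_l=O(M^{-1/4})$ and $\E|\|a\|-1|=O(M^{-1/2})$.
\end{proof}

We also use the elementary bounds
\begin{equation}\label{eq:tv}
\tv\big(N(a,\sigma^2),N(b,\sigma^2)\big)\le\frac{|a-b|}{\sigma},\qquad
\tv\big(\Poi(a^2),\Poi(b^2)\big)\le|a-b|.
\end{equation}
For $a,b\ge0$, the second follows because the two Poisson laws have Bhattacharyya coefficient $e^{-(a-b)^2/2}$.

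\subsection{Private computation with quadratic forms}\label{sec:quadratic}

All quadratic forms below are homogeneous. A tuple of forms has \emph{size} at most $B$ if its numbers of forms and variables, and the absolute values of its coefficients, are at most $B$. A quantity is \emph{robustly computed} from the tuple if a fixed classical circuit of size $\poly(B)$ returns it on every input within $1/B$ of the true values of the forms. Whether this happens is an event that depends on the variables.

Let $F$ be a function on $\{\pm1\}^p$. For $x=(x_0,\dots,x_p)$ put $b(x)=(\sgn(x_0x_i))_{i=1}^p$. Call $x$ \emph{$\delta$-admissible} if $\delta\le|x_i|\le1/\delta$ for all $i$. Call $x$ and $\tilde x$ \emph{equivalent} if $|x|=|\tilde x|$ and $F(b(x))=F(b(\tilde x))$. Throughout, $\delta$ is sufficiently small.

\begin{definition}(Quadratic encoding)
A $\delta$-encoding of $F$ is a tuple $\Phi(x,G)$ of quadratic forms in $x$ and a Gaussian vector $G$ such that, for all $\delta$-admissible $x,\tilde x$:
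\begin{enumerate}
\item[(a)] $\tv(\Phi(x,G),\Phi(\tilde x,G))\le\delta$ if $x$ and $\tilde x$ are equivalent;
\item[(b)] $F(b(x))$ is robustly computed from $\Phi(x,G)$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

We refer to the values of the forms as \emph{published}. Our substitute for feed-forward is a switch, which reveals or hides a random mask according to the magnitude of a control variable.

\begin{lemma}(Switches)\label{lem:switch}
For every $\delta$ there are a rising and a falling switch of size $\poly(1/\delta)$. Each consists of a tuple $R$ of quadratic forms and one further form $h$, in a control variable $g$ and a Gaussian vector. The tuple $R$ includes $g^2$, and for every fixed $g\ne0$ the following hold.
\begin{enumerate}
\item[(a)] The law of $(R,h)$ depends only on $|g|$.
\item[(b)] If $|g|\le1-\delta$ (rising) or $|g|\ge1+\delta$ (falling), the switch is off: $h$ can be coupled with a Gaussian $h^*$, independent of $R$, so that $\E|h-h^*|\le\delta$.
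\item[(c)] If $1+\delta\le|g|\le4$ (rising) or $1/4\le|g|\le1-\delta$ (falling), the switch is on: with probability at least $1-\delta$, $h$ is robustly computed from $R$ to within $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An erasure channel.} We first build an edge between two nonzero variables $y,y'$. Take fresh Gaussians $e,e',c,t\in\R$ and $z,z'\in\R^3$. Put $(\alpha,\beta)=(g,t)$ for the rising switch and $(\alpha,\beta)=(t,g)$ for the falling one. For a constant $\kappa>0$, publish
\begin{gather}
y^2,\quad y'^2,\quad ye,\quad y'e',\quad\alpha^2,\quad\beta^2,\quad\alpha c,\quad\|z\|^2,\quad\|z'\|^2,\quad\alpha z_1+\beta z_1',\label{eq:edge}\\
u=\kappa ee'+cz_1 .
\end{gather}
A change of sign of $g$ is undone by flipping $(c,z)$ in the rising case and $z'$ in the falling case. This will give (a).

The law of the data \eqref{eq:edge} does not depend on the signs of $y$ and $y'$. By Archimedes' theorem on the sphere, $z_1$ is uniform on $[-\|z\|,\|z\|]$ given $\|z\|$, and likewise for $z_1'$. Hence, given \eqref{eq:edge}, the variable $\alpha z_1$ is uniform on a known interval. So $cz_1=(\alpha c/\alpha^2)\,\alpha z_1$ is uniform on a known interval $I$. Also $\kappa ee'=\sgn(yy')\,\mu$, where $\mu=\kappa(ye)(y'e')/|yy'|$ is known. Thus $u$ is uniform on $I+\sgn(yy')\,\mu$.

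Call the edge \emph{closed} if both $u-\mu$ and $u+\mu$ lie in $I$, and \emph{open} otherwise. An open edge determines $\sgn(yy')$. The data of a closed edge have exactly the same likelihood for both signs. Whatever the values of $y$ and $y'$, the edge is open with probability
\begin{equation}
p(|g|)=\E\min\{1,\,2\kappa|ee'|/|I|\},
\end{equation}
where, after absorbing a sign into $z'$ and writing $\varrho=|\beta/\alpha|$,
\begin{equation}\label{eq:length}
|I|=|c|\sum_{\pm}\min\big\{\|z\|\mp z_1,\ \varrho\,(\|z'\|\pm z_1')\big\}.
\end{equation}
This length is nondecreasing in $\varrho$. Hence $p$ is nondecreasing for the rising switch and nonincreasing for the falling one.

The value $p(1)$ varies continuously from $0$ to $1$ with $\kappa$. Fix $\kappa$, for each type of switch, so that $p(1)=\varphi:=(\sqrt5-1)/2$. There is an event of positive probability on which, for all $|g|\in[1/2,2]$, we have $|I|=2\varrho|c|\,\|z'\|>2\kappa|ee'|$. On this event the integrand is proportional to $|g|^{\pm1}$. Therefore $|p(w)-\varphi|\ge c_0|w-1|$ on $[1/2,2]$, for an absolute constant $c_0>0$.

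\emph{Amplification.} Start from one edge between two terminals, and repeatedly replace every edge by two parallel paths of length two. Put a fresh Gaussian on each vertex of the final network, and the above construction on each edge. Edges are open independently. Each replacement maps the probability that the terminals are joined by an open path according to
\begin{equation}
p\longmapsto 1-(1-p^2)^2 .
\end{equation}
The fixed points of this increasing map in $[0,1]$ are $0,\varphi,1$, with derivatives $0$, $4\varphi^2>1$ and $0$. For any constant $C$, after $O(\log(1/\delta))$ replacements the connection probability is therefore at most $\delta^C$ in case (b), and at least $1-\delta^C$ in case (c). The network has size $\poly(1/\delta)$.

If the terminals $y,y'$ are connected, the data determine $yy'$. Otherwise, flipping all vertices in the open cluster of $y$ preserves the likelihood of the data. In that case $|yy'|$ is known and $\sgn(yy')$ is uniform.

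Take $M=\lceil\delta^{-5}\rceil$ independent networks with $C=10$. Let $R$ consist of all their data, and let $h=M^{-1/2}\sum_ly_ly_l'$. In case (b), all networks are disconnected except with probability $O(\delta^5)$. Lemma~\ref{lem:clt} gives the coupling, and the exceptional event contributes $O(\delta^{5/2})$ by the Cauchy--Schwarz inequality. In case (c), $R$ determines $h$ except with probability $O(\delta^5)$.

\emph{Robustness.} Let $1/4\le|g|\le4$ and consider one edge. Except with probability $O(\nu)$, the following hold. The absolute values of $y,y',e,e',c,t$ and the norms of $z,z'$ lie in $[\nu,1/\nu]$. By \eqref{eq:length}, $|I|\ge\nu^{O(1)}$. Both $u\pm\mu$ are at distance at least $\nu|I|$ from the endpoints of $I$. On this event, $\mu$ and the endpoints are $\poly(1/\nu)$-Lipschitz functions of the data in a neighbourhood of radius $\nu^{O(1)}$. So a sufficiently small inverse-polynomial perturbation changes neither the state of the edge nor the decoded sign. A union bound over the edges, with $\nu=\delta^{O(1)}$, proves (c).
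\end{proof}

\begin{lemma}\label{lem:encoding}
A function $F$ given by formulas of total size $B$ has a $\delta$-encoding of size $\poly(B,1/\delta)$, which can be constructed efficiently.
\end{lemma}

\begin{proof}
First let $F=f$ be a Boolean function of four bits, with labels as in Lemma~\ref{lem:RE}(a). We make many attempts to prepare a hidden uniform index $j$, and use switches to disclose the labels only in the successful attempts.

\emph{Construction.} Put $\epsilon=\delta^4$. Consider the grid of points $a\in[\delta,1/\delta]^5$ whose coordinates are powers of $1+\epsilon/4$. For each grid point, make $\lceil C\epsilon^{-D}\log(1/\delta)\rceil$ independent \emph{trials}, where $C$ is a large constant. A trial uses $\hat x_i=x_i/a_i$ and fresh Gaussians $g_1,\dots,g_D,\xi_0,\dots,\xi_4$. Define
\begin{align}
Y&=\sum_{j=1}^D\frac{\hat x_0+g_j}{2}+\delta\xi_0,\\
Z_i&=\sum_{j=1}^D\frac{\hat x_0+g_j}{2}\Big(\ell_{i,+}(j)\frac{\hat x_0+\hat x_i}{2}+\ell_{i,-}(j)\frac{\hat x_0-\hat x_i}{2}\Big),\qquad i=1,\dots,4.
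\end{align}
For each $i$, take a fresh set of switches of accuracy $\delta'\ll\epsilon$. For every $u\in\{\hat x_0,\dots,\hat x_4,g_1,\dots,g_D\}$, the set contains a rising switch with control $u/(1-2\epsilon)$ and a falling one with control $u/(1+2\epsilon)$. It also contains a rising switch with control $8Y/5$ and a falling one with control $8Y/11$. Publish all tuples $R$ of these switches, together with
\begin{equation}\label{eq:masked}
Z_i+\delta\hat x_0\xi_i+W\sum h,
\end{equation}
where the sum runs over the $i$th set. We choose $W$, and then $1/\delta'$, as sufficiently large polynomials in $1/\delta$.

\emph{Privacy.} Flipping all variables preserves quadratic forms, so we may assume $x_0>0$. Call a trial \emph{rejected} if one of the $|\hat x_i|,|g_j|$ differs from $1$ by more than $3\epsilon$, or if $|Y|$ differs from $1$ by more than $1/2$. In a rejected trial each set contains a switch that is off. By \eqref{eq:tv}, replacing its $h$ by $h^*$ in \eqref{eq:masked} costs at most $W\delta'/\delta^3$ in total variation, because $\delta|\hat x_0|\ge\delta^3$. Deleting $Z_i$ afterwards costs at most $|Z_i|/W$. Summed over all trials, the expected cost is $o(\delta)$.

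Define the \emph{view} of a trial to consist of $|g|$, $Y$ and, if the trial is not rejected, the four numbers $Z_i+\delta\hat x_0\xi_i$. By the preceding paragraph and Lemma~\ref{lem:switch}(a), the published data are within $o(\delta)$ of a randomized function of $|x|$ and the views.

The law of $(|g|,Y)$ does not depend on $b=b(x)$. It remains to consider the trials in which all $|\hat x_i|$ and $|g_j|$ are within $3\epsilon$ of $1$. Only $O(1)$ grid points qualify, so the expected number of such trials is $O(\log(1/\delta))$. In each of them, replace $\hat x_i$ and $g_j$ by their signs in $Y$ and in $Z_i+\delta\hat x_0\xi_i$. Thanks to the Gaussian noise, this changes the law of the view by $O(\epsilon/\delta)$.

After this replacement, $Y$ is the number of positive $g_j$ plus $\delta\xi_0$. Up to probability $e^{-\Omega(1/\delta^2)}$, a trial that is not rejected has exactly one positive $g_j$. Its index $j$ is uniform and independent of $(|g|,Y)$, and $Z_i=\ell_{i,b_i}(j)$. By Lemma~\ref{lem:RE}(a), the law of the view then depends only on $f(b)$. The total error is $o(\delta)$.

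\emph{Decoding.} Some grid point has all $|\hat x_i|$ within $\epsilon/2$ of $1$. A trial at that point has, with probability $\Omega(\epsilon^D)$, all $|g_j|$ within $\epsilon/2$ of $1$ and $|Y|$ within $1/8$ of $1$. So such a trial exists except with probability $o(\delta)$. From the published squares, the decoder can then robustly select a trial that satisfies these conditions with $\epsilon$ and $1/4$. All its switches are on. The decoder subtracts the masks from \eqref{eq:masked} and rounds to integers. By a union bound over trials, except with probability $o(\delta)$ it obtains labels $(\ell_{i,b_i}(j))_i$, and hence $f(b)$.

\emph{General $F$.} Take $\hat F$ from Lemma~\ref{lem:RE}(b), with random bits $\omega_l=\sgn(x_0u_l)$ for fresh Gaussians $u_l$. Encode each output bit of $\hat F$ separately, with accuracy $\delta/\poly(B)$. Except with probability $\delta/4$, all $u_l$ are admissible at this accuracy. For equivalent inputs, couple the $u_l$ so that their magnitudes agree and the values of $\hat F$ agree. Privacy and decoding follow by adding the errors of the output bits.
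\end{proof}

\subsection{From quadratic forms to photocounts}\label{sec:optics}

Next we realize an encoding by coherent states whose amplitudes are linear in the variables. A lossless device will also reveal the magnitude of every variable, so privacy must survive this.

\begin{lemma}\label{lem:optics}
Let $F$ be given by formulas of total size $B$. One can efficiently construct a complex matrix $S$, with dimensions and entries bounded by $\poly(B,1/\delta)$, that has the following properties. Let $v=(x,g)$, with $x$ $\delta$-admissible and $g$ Gaussian, and let $k$ be the photocounts of $\ket{Sv}$.
\begin{enumerate}
\item[(a)] For equivalent $x$ and $\tilde x$, the laws of $(|g|,k)$ are within $\delta$ in total variation.
\item[(b)] $F(b(x))$ can be computed efficiently from $k$ with probability at least $1-\delta$. The same holds for counts taken at the fixed transmissivity $\eta$.
\end{enumerate}
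\end{lemma}

\begin{proof}
Start from a $\delta/10$-encoding $\Phi(z)$, where $z=(x,G)$. Using $4ab=(a+b)^2-(a-b)^2$, write each of its forms as $\sum_jc_ju_j(z)^2$, with real linear forms $u_j$, signs $c_j$ and $\sum_jc_j=0$. For this form take a fresh Gaussian $\gamma$ and a fresh standard Gaussian vector $\zeta$ in the hyperplane $\sum_jc_j\zeta_j=0$. Give mode $j$ the amplitude
\begin{equation}
\alpha_j=\Lambda^5\gamma+\Lambda^2\zeta_j+i\Lambda^3u_j(z).
\end{equation}
In this proof, $\poly$ denotes polynomials in $B$ and $1/\delta$ that do not depend on $\Lambda$. Except with probability $\delta/10$, all the numbers $|u_j(z)|$, $|\zeta_j|$, $|\gamma|$ and $1/|\gamma|$ are at most $\poly$.

We have
\begin{equation}
\sum_jc_j|\alpha_j|^2=\Lambda^6\sum_jc_ju_j(z)^2+\Lambda^4\sum_jc_j\zeta_j^2,
\end{equation}
and each count has standard deviation at most $\poly\cdot\Lambda^5$. Thus $\Lambda^{-6}\sum_jc_jk_j$ estimates the form with error $\poly/\Lambda$. At transmissivity $\eta$ we divide this estimate by $\eta$. Robust decoding gives (b) when $\Lambda$ is a large enough polynomial.

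For equivalent inputs, couple $z$ and $\tilde z$ so that $\Phi(z)=\Phi(\tilde z)$ except with probability $\delta/10$. For each form, the vector
\begin{equation}
\Delta_j=\frac{u_j(z)^2-u_j(\tilde z)^2}{2\Lambda\gamma}
\end{equation}
then lies in the hyperplane. By \eqref{eq:tv}, we can couple $\tilde\zeta=\zeta+\Delta$ except with probability $\poly/\Lambda$, keeping the same $\gamma$. The intensities now differ by $\Lambda^4(2\zeta_j\Delta_j+\Delta_j^2)$, while $|\alpha_j|\ge\Lambda^5/\poly$. So the moduli $|\alpha_j|$ differ by at most $\poly/\Lambda^2$. By \eqref{eq:tv} again, the two laws of $k$ are within $\delta/2$.

Finally, write each of the Gaussians underlying $G$, $\gamma$ and $\zeta$ as a normalized sum of $M$ new Gaussians, and let $g$ list all the new ones. This does not change the law of $k$. By \eqref{eq:tv}, the law of $k$ is polynomially Lipschitz in the old Gaussians. Hence Lemma~\ref{lem:clt} shows that, for a large enough polynomial $M$, the pair $(|g|,k)$ is within $\delta/4$ of the product of its marginals. This proves (a).
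\end{proof}

\subsection{The lossless sampler}\label{sec:device}

\paragraph{Squeezers.} For a parameter $\Gamma\ge1$, represent a mode on $L^2(\R,dv)$ by
\begin{equation}\label{eq:mode}
a=\Gamma v+\frac{1}{2\Gamma}\,\partial_v .
\end{equation}
The wavefunction $(2\pi)^{-1/4}e^{-v^2/4}$ is then a squeezed vacuum with $e^r=2\Gamma$, in which $v$ is a standard Gaussian. All our squeezers prepare this state. A \emph{source} mixes a squeezed mode $a$ with a vacuum mode $a^\circ$ on a balanced beam splitter. We call its outputs $(a\pm a^\circ)/\sqrt2$ its \emph{halves}.

\paragraph{Stations.} Put $Q=1024$. A station has $Q$ public keys $pk_1,\dots,pk_Q$. Consider the function
\begin{equation}
F(b,q,\omega)=\big(q,\ {\rm Enc}(pk_q,b;\omega)\big),
\end{equation}
where $b$ is one bit, the \emph{tag} $q\in\{1,\dots,Q\}$ is given by ten bits, and $\omega$ denotes the coins. Let $p$ be its number of input bits. Apply Lemma~\ref{lem:optics} with $\delta=1/(\lambda^3p)$, obtaining a matrix $S$ acting on $v=(v_0,\dots,v_{N-1})$. Here $b=\sgn(v_0v_1)$.

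The variables $v_1$ and $v_0$ belong to a left and a right source, and the station receives one half of each. Every other variable belongs to a squeezer of the station. The station also has \emph{signal modes} $c_j$, one for each row of $S$, which start in the vacuum. Put $A_i=a_i/\Gamma$ for $i\ge2$. For $i=0,1$, put $A_i=(a_i\pm a_i^\circ)/\Gamma$, which is a multiple of the half that the station receives. The station applies the passive unitary
\begin{equation}\label{eq:U}
U=\exp\Big(i\sum_{l,m}\Theta_{lm}A_l^\dagger A_m+\sum_{j,l}\big(S_{jl}\,c_j^\dagger A_l-\overline{S_{jl}}\,A_l^\dagger c_j\big)\Big)
\end{equation}
and counts the photons in all its modes. The real symmetric matrix $\Theta$ has zero diagonal. Its entries above the diagonal are independent and uniform on $[0,\Omega]$, where $\Omega=\lambda^3N^4$.

We write $\tg$ for the tag that the decoder of Lemma~\ref{lem:optics} reads from the signal counts, with a default value if decoding fails. No secret key is needed to compute it.

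\paragraph{Rings.} A ring has $2\lambda$ stations and $2\lambda$ sources, indexed cyclically. Station $t$ has source $t$ on its left and source $t+1$ on its right. A phase shifter acts on the left input of station $1$. The sampler consists of $J$ separate rings. All keys are genuine, and all keys and matrices $\Theta$ are independent.

We choose $\Gamma$ last, as a sufficiently large polynomial in $\lambda$. In Lemmas~\ref{lem:ideal}--\ref{lem:guess}, $\poly(\lambda)$ does not depend on $\Gamma$.

\begin{lemma}\label{lem:ideal}
Replacing every $A_l$ by $v_l$ in \eqref{eq:U} changes the output state, of one station with its two sources or of the whole sampler, by at most $\poly(\lambda)/\Gamma$ in norm. After this replacement, a station multiplies the wavefunction by $e^{iv^T\Theta v}$ and puts its signal modes in the state $\ket{Sv}$.
\end{lemma}
\begin{proof}
Let $L$ and $L_0$ be the total generators before and after the replacement, and let $\psi$ be the input state. By \eqref{eq:mode}, $\Gamma(L-L_0)$ is a quadratic polynomial in the operators $v,\partial_v,a^\circ,c$ and their adjoints, with polynomially bounded coefficients. For $0\le t\le1$, the Gaussian state $e^{tL_0}\psi$ does not depend on $\Gamma$ and has polynomially bounded moments of order at most four in these operators. Duhamel's formula gives $\|e^L\psi-e^{L_0}\psi\|\le\sup_t\|(L-L_0)e^{tL_0}\psi\|\le\poly(\lambda)/\Gamma$. For fixed $v$, the operator $e^{L_0}$ is the stated phase times a displacement.
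\end{proof}

We call the state after the replacement \emph{ideal}. For one station with its sources, write $v_l=\sigma_lw_l$, where $w=|v|$, and regard the signs $\sigma_l$ as qubits. Given $w$, the ideal state is
\begin{equation}\label{eq:Psi}
\Psi_w=2^{-N/2}\sum_\sigma\exp\Big(i\sum_{l<m}\theta_{lm}\sigma_l\sigma_m\Big)\ket\sigma\ket{S(\sigma w)},\qquad\theta_{lm}=2\Theta_{lm}w_lw_m .
\end{equation}
The photon-number parity of $a_l$ is the reflection $v_l\mapsto-v_l$, that is, the Pauli operator $X_l$. Counting photons essentially measures $w_l$ and $X_l$.

\begin{lemma}\label{lem:count}
In the ideal state, the joint law of the photon numbers of the modes $a_l$ and $c_j$ is within $\poly(\lambda)\Gamma^{-1/4}$ of the law produced as follows. Draw $w=|v|$ for a Gaussian vector $v$. In $\Psi_w$, count the signal modes and measure each $X_l$, with outcome $d_l$. Then draw the photon number $n_l$ of $a_l$ from $\Poi(\Gamma^2w_l^2)$, conditioned on $(-1)^{n_l}=d_l$.
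\end{lemma}

The proof is given in Appendix~\ref{app}.

\subsection{Blank keys hide the phase}\label{sec:parity}

A source emits an even number of photons, so its two halves have the same parity. We show that a station which uses a blank key obtains information about this parity.

\begin{lemma}\label{lem:guess}
Consider one station and its two sources, and count the two outer halves directly. Let $\pi\in\{\pm1\}$ be the parity of the outer half of the left source. Fix $q$, draw $pk_q$ blank, and let the other keys be arbitrary. There is a function $\hat\pi\in\{\pm1\}$ of the station's counts, its keys and $\Theta$ such that
\begin{equation}
\Pr(\tg=q)\le\frac1Q+o(1),\qquad\E\big[\one_{\tg=q}\,\pi\hat\pi\big]\ge\frac{0.186}{Q}-o(1).
\end{equation}
The averages include $pk_q$ and $\Theta$, and the error terms are uniform in the other keys.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ideal} we may use the ideal state. Its signal counts are those of $\ket{Sv}$ for Gaussian $v$, so Lemma~\ref{lem:optics}(b) gives the first inequality.

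In the ideal state the modes $a^\circ$ are in the vacuum. Counting both halves of a source therefore amounts to counting $a$ and splitting the photons binomially. Hence $\pi=d_1(-1)^{n'}$, where $n'$ is the station's count in its half of the left source. It suffices to guess $d_1$.

Suppose first that $w$ is known, and that we observe $o=(d_2,\dots,d_{N-1},k)$ in $\Psi_w$, where $k$ denotes the signal counts. For $\tau=\pm1$ define
\begin{equation}
C_\tau(o)=2^{-(N-2)}\sum_{\sigma:\,\sigma_0=1,\ \sigma_1=\tau}\Big(\prod_{l\ge2:\,d_l=-1}\sigma_l\Big)\,e^{i\sum_{l<m}\theta_{lm}\sigma_l\sigma_m}\,\langle k\ket{S(\sigma w)} .
\end{equation}
The unnormalized state of the two remaining qubits has amplitude $C_\tau/2$ at $(\sigma_0,\sigma_1)=(1,\tau)$. Its amplitude at $(-1,-\tau)$ is the same, up to a sign that depends only on $o$. Thus $\E[d_1\one_o]={\rm Re}(C_+\overline{C_-})$, and the best guess of $d_1$ achieves, on the event $\tg=q$, the correlation
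\begin{equation}\label{eq:corr}
\sum_{o:\,\tg=q}\big|{\rm Re}(C_+\overline{C_-})\big|\ \in[0,1].
\end{equation}

With probability $1-o(1)$ all $w_l\ge1/(\lambda N)$. By the choice of $\Omega$, the angles $\theta_{lm}$ modulo $2\pi$ are then within $o(1)$ in total variation of independent uniform angles. Since \eqref{eq:corr} is bounded, we may take them exactly uniform.

For sign vectors with $\sigma_0=1$, the matrix $\sigma\sigma^T$ determines $\sigma$. Moreover, $\sigma\sigma^T+\sigma'\sigma'^T$ determines the unordered pair $\{\sigma,\sigma'\}$: its row $0$ gives $\sigma+\sigma'$, and the matrix then gives $\sigma-\sigma'$ up to sign. Expanding and averaging over the angles, we obtain
\begin{equation}
\E|C_\tau|^2=\frac{p_\tau(k|w)}{2^{N-2}},\quad
\E|C_\tau|^4\le2\big(\E|C_\tau|^2\big)^2,\quad
\E|C_+C_-|^2=\E|C_+|^2\;\E|C_-|^2 .
\end{equation}
Here $p_\tau(k|w)$ is the probability of $k$ in $\ket{S(\sigma w)}$ when $\sigma_0=1$, $\sigma_1=\tau$ and the other signs are uniform. When both $p_\tau(k|w)$ are positive, put $V_\tau=|C_\tau|^2/\E|C_\tau|^2$. Then $\E(V_+-V_-)^2\le2$, so
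\begin{equation}
\E\sqrt{V_+V_-}\ge\E\min(V_+,V_-)=1-\tfrac12\E|V_+-V_-|\ge1-1/\sqrt2 .
\end{equation}
The angle $\theta_{01}$ enters $C_\tau$ only through the factor $e^{i\tau\theta_{01}}$. Hence the phase of $C_+\overline{C_-}$ is uniform given its modulus, and taking the absolute real part multiplies the mean by $\E|\cos\theta_{01}|>0.636$. The mean of \eqref{eq:corr} is therefore at least
\begin{equation}\label{eq:overlap}
0.186\sum_{k:\,\tg=q}\min\big(p_+(k|w),p_-(k|w)\big).
\end{equation}

We claim that the sum in \eqref{eq:overlap}, averaged over $w$ and $pk_q$, is at least $1/Q-o(1)$. Couple the classical experiments $\tau=\pm1$ so that the inputs $x$ have the same magnitudes and the same tag. When the tag is $q$, Assumption~\ref{ass}(b) lets us couple the coins so that the ciphertexts agree, except with negligible probability. The inputs are then equivalent, and they are admissible except with probability $O(p\delta)$. By Lemma~\ref{lem:optics}, we can make $(|g|,k)$ agree and have the tag decoded correctly, except with probability $O(\delta)$. This proves the claim.

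It remains to remove the knowledge of $w$. Partition its range into cubes of side $\Gamma^{-1/2}$. By Lemma~\ref{lem:count}, the station can estimate $w_l$ with error of order $1/\Gamma$. It uses $\sqrt{n_l}/\Gamma$ for its own squeezers and $\sqrt{2n'}/\Gamma$ for a half with $n'$ photons. So it identifies the cube with probability $1-o(1)$. On $[0,\lambda]^N$ the map $w\mapsto\Psi_w$ is $\poly(\lambda)$-Lipschitz, because this holds for each of the orthogonal branches in \eqref{eq:Psi}. Using the guess that is optimal at the centre of the cube therefore loses only $o(1)$.
\end{proof}

The errors so far are only inverse-polynomial, and a learner may take enough samples to resolve them. The next lemma removes this difficulty. It applies to the exact device and decays exponentially.

\begin{lemma}\label{lem:ring}
Let $P_\pm$ be the lossless count distributions of one ring for the two settings of its phase shifter. Let $K$ be a set of even-numbered stations, and fix tags $(q_t)_{t\in K}$. For each $t\in K$, draw key $q_t$ of station $t$ blank. Every other key is drawn independently, either genuine or blank. For all large $\lambda$, uniformly in $K$,
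\begin{equation}\label{eq:ring}
\E\sum_{y:\ \tg_t(y)=q_t\ \forall t\in K}|P_+(y)-P_-(y)|\le2\Big(\frac{0.99}{Q}\Big)^{|K|}.
\end{equation}
\end{lemma}

\begin{proof}
Decompose the input state according to the parities $\boldsymbol\pi=(\pi_t)_t$ of the sources' halves. Let $\alpha_{\boldsymbol\pi}(y)$ be the amplitude of the count pattern $y$ coming from the component $\boldsymbol\pi$, with the phase shifter at $0$. The other setting multiplies this amplitude by $\pi_1$.

A station conserves photon number, and its own squeezers emit even numbers of photons. So its total count has parity $\pi_t\pi_{t+1}$. For a given $y$, only two opposite vectors $\pm\boldsymbol\pi$ can therefore contribute. For every real $\phi$,
\begin{equation}
|P_+(y)-P_-(y)|\le4|\alpha_{\boldsymbol\pi}(y)|\,|\alpha_{-\boldsymbol\pi}(y)|
\le2e^{-\phi}|\alpha_{\boldsymbol\pi}(y)|^2+2e^{\phi}|\alpha_{-\boldsymbol\pi}(y)|^2 .
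\end{equation}
Choose $\phi=\beta\sum_{t\in K}\pi_t\hat\pi_t(y)$, with $\hat\pi_t$ from Lemma~\ref{lem:guess} and $\tanh\beta=0.18$. This expression is odd in $\boldsymbol\pi$. The numbers $|\alpha_{\boldsymbol\pi}(y)|^2$ are the joint probabilities of $(\boldsymbol\pi,y)$ in the experiment in which all parities are measured first. Hence the left side of \eqref{eq:ring} is at most
\begin{equation}
2\,\E\prod_{t\in K}\one_{\tg_t=q_t}\,e^{-\beta\pi_t\hat\pi_t},
\end{equation}
with the expectation taken in that experiment.

Distinct even-numbered stations share no source, key or matrix $\Theta$, so the factors are independent. For a single station, the parities can equally be measured on the outer halves. Lemma~\ref{lem:guess} thus bounds the mean of each factor by
\begin{equation}
\frac{\cosh\beta-0.18\sinh\beta}{Q}+o(1)=\frac{\sqrt{1-0.18^2}}{Q}+o(1)\le\frac{0.99}{Q}.\qedhere
\end{equation}
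\end{proof}

\subsection{Hardness of testing and learning}\label{sec:reduction}

To complete the device, split each output evenly into $M$ modes, where $M$ is a large polynomial in $\lambda$. The mean photon number does not change, so it is at most $n^c$ for large enough $M$. With probability $1-o(1)$ no two photons share a mode, and then clicks determine the counts before the splitting.

Call the lossless counts before the splitting the \emph{raw pattern}. For every $\eta$ and either type of detector, an observed sample is an efficient randomized function of the raw pattern. By Lemma~\ref{lem:optics}(b), tags and ciphertexts can be decoded from either.

\begin{proof}(Theorem~\ref{thm:main}, parts (i) and (iii))
The phase shifter of ring $j$ multiplies the left input variable of its first station by $s_j$. By Lemma~\ref{lem:ideal}, the signal counts of all stations are within $o(1)$ of those of the corresponding coherent states with Gaussian variables. In that experiment the tags are independent and uniform. The bits $b$ of ring $j$ multiply to $s_j$, because the sign of each source occurs twice. Decoding fails at some station with probability $O(\lambda Jp\delta)=o(1)$.

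Define ${\rm Dec}(y)$ as follows: decode the tag and ciphertext of each station, decrypt with the secret key indicated by the tag, and multiply the results around each ring. Then ${\rm Dec}(y)=s$ with probability $1-o(1)$, which is (i).

For (iii), replace all keys by blank ones. The device can be constructed from the public keys and sampled efficiently. So, by Assumption~\ref{ass}(c) and a hybrid argument, the test's acceptance probabilities change negligibly. Apply Lemma~\ref{lem:ring} with $K$ the set of all $\lambda$ even-numbered stations, and sum over the tags. For each ring this gives $\E\,\tv(P_+,P_-)\le0.99^\lambda$. With $T$ samples the remaining advantage is at most $TJ\,0.99^\lambda$.
\end{proof}

Part (iii)'s argument does not suffice for (ii), since a learner might produce fresh samples without knowing $s$. The tags prevent this. A fresh sample mostly uses different keys from any given training sample, so it can be decrypted while that training sample stays hidden.

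\begin{proof}(Theorem~\ref{thm:main}, part (ii))
Let the learner use $T$ samples, with raw patterns $y_1,\dots,y_T$, and let $y^*$ be one output of its hypothesis circuit. Put $\lambda'=\lceil(1-2/Q)\lambda\rceil$. Let $\mathcal D_{ij}$ be the set of even-numbered stations of ring $j$ at which the tags of $y^*$ and $y_i$ differ. Consider the event
\begin{equation}
\mathcal W=\big\{{\rm Dec}(y^*)=s\ \text{ and }\ |\mathcal D_{ij}|\ge\lambda'\text{ for all }i,j\big\}.
\end{equation}
If $y^*$ were an independent sample from $P_s$, its tags would be within $o(1)$ of independent uniform tags. By (i) and a Chernoff bound, $\mathcal W$ would then have probability at least $1-o(1)-TJe^{-\lambda/(3Q)}$. Consequently
\begin{equation}\label{eq:win}
\Pr(\mathcal W)\ge1-\E\,\tv(H,P_s)-o(1).
\end{equation}

Now modify the training data in $TJ$ steps. In step $(i,j)$, ring $j$ of sample $i$ is generated with setting $+1$ instead of $s_j$. After the last step $y^*$ is independent of $s$, so $\Pr(\mathcal W)\le2^{-J}$. We bound the change of $\Pr(\mathcal W)$ in one step.

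Let $m=o(\lambda)$ be a positive integer. For a set $K$ of $m$ even-numbered stations of ring $j$, and tags $q=(q_t)_{t\in K}$, define
\begin{equation}
Z_{K,q}=\one\big[\tg_t(y_i)=q_t\ne\tg_t(y^*)\ \ \forall t\in K\big]\cdot\one_{\mathcal W}\cdot\binom{\lambda'}{m}\Big/\binom{|\mathcal D_{ij}|}{m},
\end{equation}
with $Z_{K,q}=0$ outside $\mathcal W$. Then $0\le Z_{K,q}\le1$. Counting the $m$-element subsets of $\mathcal D_{ij}$ gives
\begin{equation}\label{eq:partition}
\one_{\mathcal W}=\binom{\lambda'}{m}^{-1}\sum_{K,q}Z_{K,q}.
\end{equation}

Fix $(K,q)$. One can compute $Z_{K,q}$ without the secret keys numbered $q_t$ at the stations $t\in K$: if $y^*$ uses one of them, then $Z_{K,q}=0$. The entire experiment, before or after the step, can therefore be run efficiently from the corresponding $m$ public keys alone. Making these keys blank changes $\E Z_{K,q}$ by at most a negligible quantity $\nu(\lambda)$. Since Assumption~\ref{ass}(c) concerns non-uniform circuits, one function $\nu$ works for all $i,j,K,q$.

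With these keys blank, the step changes only the law of ring $j$ of $y_i$, and $Z_{K,q}$ vanishes unless its tags on $K$ equal $q$. By Lemma~\ref{lem:ring}, the step changes $\E Z_{K,q}$ by at most $2(0.99/Q)^m$.

The sum in \eqref{eq:partition} has $\binom\lambda mQ^m$ terms, and $\binom\lambda m/\binom{\lambda'}m\le(1-3/Q)^{-m}$ for large $\lambda$. So one step changes $\Pr(\mathcal W)$ by at most
\begin{equation}\label{eq:step}
(1-3/Q)^{-m}\big(2\cdot0.99^m+2Q^m\nu\big)\le2\cdot0.995^m+2(2Q)^m\nu .
\end{equation}
Choose $m=O(\log\lambda)$ so that $0.995^m\le1/(\lambda TJ)$. Then $(2Q)^m$ is polynomial, and all steps together change $\Pr(\mathcal W)$ by $o(1)$. Hence $\Pr(\mathcal W)\le2^{-J}+o(1)$ in the original experiment. With \eqref{eq:win}, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}(Corollary~\ref{cor})
Choose the final splitting so that $n=\Theta(2^{\lambda^{a/3}})$. The mean photon number and $e^r$ remain $\poly(\lambda)=(\log n)^{O(1)}$. For a learner of size $\poly(n)$, all the reductions above have size $2^{O(\lambda^{a/3})}$, so $\nu=O(m2^{-\lambda^a})$. With $m=\lceil\lambda^{a/2}\rceil$, the bound \eqref{eq:step} multiplied by $TJ$ tends to zero. So does the Chernoff term used for \eqref{eq:win}.
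\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Why low-order correlations do not help}

Practical methods often compare low-order marginals of the photocounts. For our samplers these carry no information about $s$, and this fact needs no computational assumption. Indeed, in the proof of Lemma~\ref{lem:ring} the products $\pi_1\pi_t$ are fixed by the count pattern. Moving the phase shifter to any other link of its ring therefore leaves the distribution unchanged. If one station is not observed, the shifter can be moved to an input of that station, where it cannot affect the others. So every marginal on fewer than $2\lambda$ detectors is exactly independent of $s$. Theorem~\ref{thm:main}(iii) says that, under Assumption~\ref{ass}, no other efficiently computable statistic does noticeably better.

\subsection{Samples versus time}

Our results are consistent with the sample bounds of~\cite{Rosati}. Those concern binary outcomes of randomly chosen measurements and place no limit on the time spent finding a hypothesis. In our setting, a learner with unlimited time needs just one sample: it draws secret keys conditioned on the description and applies Theorem~\ref{thm:main}(i).

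Nor does the difficulty come from the cost of simulating the device. Our learners are quantum, and they can sample $P_s$ efficiently for any $s$ of their choice. The obstacle is the choice of detector, since Gaussian measurements on the same light allow efficient tomography~\cite{Mele}.

\section{Conclusions}\label{sec:conclusions}

Assuming the quantum hardness of LWE, or more generally Assumption~\ref{ass}, no efficient algorithm learns all Gaussian boson samplers from their photocounts. This holds already for lossless devices with identical squeezers and polynomially many photons, and for learners that may output any sampling circuit. An efficient guarantee for training such processors from photocounts alone must therefore restrict the class of devices further.

Two natural restrictions are not covered by our proof. The first is bounded squeezing: our construction uses bright inputs, both to hide variables and to turn photon counting into a measurement of magnitude and parity. The second is genericity: our interferometers are highly structured, and we claim nothing about Haar-random ones. It would also be interesting to know whether hardness for lossless samplers follows from private-key assumptions alone.

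\appendix
\section{Photon counting on bright squeezed light}\label{app}

\begin{proof}(Lemma~\ref{lem:count})
Consider first one mode, represented as in \eqref{eq:mode}. Let $f(v)$ be a normalized wavefunction with values in a Hilbert space, satisfying
\begin{equation}\label{eq:smooth}
\|f(v)\|,\ \|f'(v)\|\le Be^{-v^2/8},\qquad B\ge1 .
\end{equation}
For $w>0$ and an integer $k\ge0$ put
\begin{equation}
f_k(w)=f(w)+(-1)^kf(-w),\qquad\phi_k(w)=e^{-\Gamma^2w^2/2}\,\frac{(\Gamma w)^k}{\sqrt{k!}} .
\end{equation}
Thus $\phi_k(w)^2$ is the probability of $k$ under $\Poi(\Gamma^2w^2)$. Define two maps into functions of $(k,w)$:
\begin{equation}
(\mathcal Rf)(k,w)=\langle k\ket f\,\frac{\phi_k(w)}{\|\phi_k\|_2},\qquad
(\mathcal Uf)(k,w)=\frac{f_k(w)\,\phi_k(w)}{\sqrt{1+(-1)^ke^{-2\Gamma^2w^2}}} .
\end{equation}
Both are isometries. Measuring $k$ in $\mathcal Rf$ is photon counting. Measuring $(k,w)$ in $\mathcal Uf$ is the procedure described in the lemma. We show that $\|\mathcal Rf-\mathcal Uf\|=O(B\Gamma^{-1/4})$.

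For real $u$, the coherent state $\ket{\Gamma u}$ has wavefunction $(2\Gamma^2/\pi)^{1/4}e^{-\Gamma^2(v-u)^2}$. Hence
\begin{equation}
\tilde f=\Big(\frac{\Gamma^2}{2\pi}\Big)^{1/4}\int\ket{\Gamma u}\,f(u)\,du
\end{equation}
is the convolution of $f$ with a Gaussian density of variance $1/(2\Gamma^2)$. It follows that $\|\tilde f\|\le1$ and $\|\tilde f-f\|=O(B/\Gamma)$. Expanding the coherent states in the Fock basis gives
\begin{equation}
(\mathcal R\tilde f)(k,w)=\vartheta_k\,\phi_k(w)\int f_k\,d\mu_k,\qquad
\vartheta_k=\Big(\frac{\Gamma^2}{2\pi}\Big)^{1/4}\frac{\|\phi_k\|_1}{\|\phi_k\|_2},
\end{equation}
where $\mu_k$ has density $\phi_k/\|\phi_k\|_1$ on the positive axis. Under $\mu_k$, the variable $\Gamma u$ has the chi distribution with $k+1$ degrees of freedom, so its mean distance from $\sqrt k$ is $O(1)$. The number $\vartheta_k$ does not depend on $\Gamma$, and Stirling's formula gives $\vartheta_k=1+O(1/(k+1))$.

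Let $\Gamma^{-1/2}\le w\le\Gamma^{1/2}$. For $k\sim\Poi(\Gamma^2w^2)$ we have $\E(\sqrt k-\Gamma w)^2\le1$ and $\E(k+1)^{-2}\le2/\Gamma^2$. Each $f_k$ is bounded by $2B$ and is $2B$-Lipschitz. Therefore
\begin{equation}
\sum_k\big\|(\mathcal R\tilde f)(k,w)-(\mathcal Uf)(k,w)\big\|^2=O(B^2/\Gamma^2).
\end{equation}
Restricted to this range of $w$, the two vectors thus differ by $O(B\Gamma^{-3/4})$ in norm. By \eqref{eq:smooth}, the squared norm of $\mathcal Uf$ outside the range is $O(B^2\Gamma^{-1/2})$. Since $\|\mathcal R\tilde f\|\le1=\|\mathcal Uf\|$, the same bound follows for $\mathcal R\tilde f$. This proves the one-mode estimate.

As a function of any one variable $v_l$, the ideal state satisfies \eqref{eq:smooth} with $B=\poly(\lambda)$. Isometries on the other modes preserve these bounds. Replacing $\mathcal R$ by $\mathcal U$ on one mode at a time therefore changes the state by $\poly(\lambda)\Gamma^{-1/4}$ in total, which bounds the total-variation distance of the outcomes.
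\end{proof}

\end{document}
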